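# On the Universality of Training Errors in Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplifier, in the sense of Galanti, Wolf and Hazan, uses $k$ source tasks with $m$ examples each to select a nearly optimal bias from a family $\mathscr C$. Minimizing the average training error (C-ERM) is known to be a simplifier under uniform convergence. We ask the converse question: whenever some rule succeeds, do the training errors already contain the answer?

We show that they do, for every finite family and every bounded loss, with no assumption on the capacity of the biases. Suppose that some rule has excess risk $\epsilon$. Then a rule that sees only the average training errors has excess risk $O(\epsilon\log(\log|\mathscr C|/\epsilon))$. It uses $O(\log|\mathscr C|/\epsilon^2)$ tasks and $O(m\cdot\min\{m,\log km\}/\epsilon)$ examples per task. Thus squaring $m$ compensates for any number of tasks. The double logarithm in $|\mathscr C|$ is necessary, and so is the number of examples when $k\ge m$. For infinite families, training errors can be useless.

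When each bias wins somewhere by a constant margin, C-ERM itself succeeds and the logarithmic factor disappears. We prove a similar bound for representations that share a head, including deep networks.

## 1 Introduction

A common way to choose a representation is to fit a head for every source task and keep the representation with the lowest average training error. Galanti et al. (2016) call this rule C-ERM. They prove that it is a simplifier when both the hypothesis class and the family of biases have uniform convergence. They also show that simplifiers can exist for classes of infinite VC dimension. The simplifier in that example is tailored to the class and inspects the locations of the examples.

This leaves open how much is lost by looking only at training errors. Consider a handwriting recognizer trained on millions of writers, each of whom contributes a few lines. Every head overfits its writer, and different representations may overfit by different amounts. Averaging over writers does not remove this error. A more elaborate rule can use statistics that are far too noisy for one writer but become accurate over millions. It is not clear that its advantage is limited at all.

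We bound this advantage for general learning settings. The cost of using only training errors has two parts. The number of examples per task grows by a factor of $\min\{m,\log km\}/\epsilon$. The excess risk grows by a factor that is doubly logarithmic in the number of biases. We give examples that force both costs.

The main tool is a construction of *twin factories*. The expected training error of a bias is its true risk under a second factory, whose tasks are empirical distributions. We perturb the two factories slightly so that they generate the same, or nearly the same, source data. Every successful rule must then serve both. As a by-product, the construction removes the logarithmic losses from a quantum query lower bound of Bun et al. (2020).

**Table 1: Summary of notations**

| Symbol | Meaning |
|---|---|
| $d,\ \mathcal D$ | a task; a factory |
| $B,\ \mathscr C$ | a bias; a family of biases |
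| $k,\ m$ | tasks and examples per task given to an arbitrary rule |
| $K,\ M$ | tasks and examples per task given to a training-error rule |
| $\mathcal D_M$ | the empirical factory |
| $\mathrm{reg}_{\mathcal D}(B)$ | the excess transfer risk (regret) of $B$ |
| $\mathrm{opt}(k,m)$ | the minimax regret over all rules |
| $\Lambda$ | $\min\{m,\lceil\log(4km)\rceil\}$ |
| $\mathrm{TV},\ \delta_z$ | total variation distance; the point mass at $z$ |

## 2 Background

**The general learning setting.** We are given a hypothesis class $\mathcal H$, a set of examples $Z$ and a loss $\ell:\mathcal H\times Z\to[0,1]$. A task $d$ is a distribution on $Z$, and a bias is a nonempty set $B\subseteq\mathcal H$. Its risk is
$$\epsilon_d(B)=\inf_{c\in B}\mathbb E_{z\sim d}\,\ell(c,z).$$
Since the loss is bounded,
$$|\epsilon_d(B)-\epsilon_{d'}(B)|\le \mathrm{TV}(d,d').\tag{1}$$

**Factories.** A randomized factory $\mathcal D$ is a distribution over an environment $\mathcal E$ of tasks (Baxter, 2000; Galanti et al., 2016). The transfer risk is $\epsilon_{\mathcal D}(B)=\mathbb E_{d\sim\mathcal D}\,\epsilon_d(B)$. Source data $S=(s_1,\dots,s_k)\sim\mathcal D[k,m]$ are obtained by drawing $k$ independent tasks and then $m$ independent examples from each.

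**A maximal inequality.** If $\bar X$ is the mean of $n$ i.i.d. vectors in $[0,1]^p$, then Hoeffding's lemma gives
$$\mathbb E\|\bar X-\mathbb E\bar X\|_\infty\le\sqrt{\log(2p)/(2n)}.\tag{2}$$

Logarithms are natural unless a base is shown. We make the usual assumption that the risks, rules and suprema below are measurable.

## 3 Problem setup

We require one property of the environment. If $d\in\mathcal E$ and $z_1,\dots,z_M\sim d$, then almost surely every mixture of $d,\delta_{z_1},\dots,\delta_{z_M}$ belongs to $\mathcal E$. This holds for the environment of all tasks, for that of all noiseless tasks, and for that of all tasks labeled by a member of $\mathcal H$. Our examples and Section 5 use the environment of all tasks.

### 3.1 Arbitrary rules

A rule $A$ is a possibly randomized map from source data to $\mathscr C$. Define
$$\mathrm{reg}_{\mathcal D}(B)=\epsilon_{\mathcal D}(B)-\inf_{B'\in\mathscr C}\epsilon_{\mathcal D}(B'),\qquad
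\mathrm{opt}(k,m)=\inf_A\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D[k,m]}\,\mathrm{reg}_{\mathcal D}(A(S)).$$
A *simplifier* is a rule whose regret tends to zero in probability as $k,m\to\infty$, uniformly over factories. Regret is bounded and a rule may discard data. Hence a simplifier exists exactly when $\inf_{k,m}\mathrm{opt}(k,m)=0$.

### 3.2 Training-error rules

For $S\sim\mathcal D[K,M]$, the average training error of $B$ is
$$\epsilon_S(B)=\frac1K\sum_{i=1}^K\ \inf_{c\in B}\frac1M\sum_{z\in s_i}\ell(c,z).$$

**Definition 1 (Training-error rule).** *A training-error rule depends on $S$ only through the vector $(\epsilon_S(B))_{B\in\mathscr C}$.*

C-ERM, which returns a minimizer of $\epsilon_S$, is such a rule. So are its versions with a data-independent penalty, such as the Kullback–Leibler penalty of Galanti et al. (2016).

**Definition 2 (Empirical factory).** *The factory $\mathcal D_M$ draws $d\sim\mathcal D$ and $z_1,\dots,z_M\sim d$, and returns the task $\frac1M\sum_i\delta_{z_i}$.*

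By construction, $\mathbb E\,\epsilon_S(B)=\epsilon_{\mathcal D_M}(B)$. We write
$$\zeta(S)=\sup_{B\in\mathscr C}|\epsilon_S(B)-\epsilon_{\mathcal D_M}(B)|.$$
This measures fluctuations across tasks and does not include overfitting within a task. For finite $\mathscr C$, Equation 2 gives $\mathbb E\zeta\le\sqrt{\log(2|\mathscr C|)/(2K)}$, whatever the biases are.

**Definition 3 (Admissible accuracy).** *A number $\eta\in(0,1]$ is admissible for $M$ if, for some $k$ and $m$,*
$$\eta\ \ge\ \mathrm{opt}(k,m)+\frac{54\,m\Lambda}{M},\qquad \Lambda=\min\{m,\lceil\log(4km)\rceil\}.$$

In particular, if any rule has regret $\epsilon\le1/2$ with $(k,m)$, then $2\epsilon$ is admissible for all $M\ge54m\Lambda/\epsilon$. The condition $M\ge 54m^2/\epsilon$ suffices for every $k$.

## 4 Results for general families

### 4.1 Twin factories

A birthday argument makes $\mathcal D[k,m]$ and $\mathcal D_M[k,m]$ close once $M\gg km^2$. For a fixed $M$, enough tasks will expose the repeated examples of $\mathcal D_M$. The next lemma conceals these repetitions by adding a few heavier atoms to both factories.

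**Lemma 1 (Twin factories).** *Let $m,M,L\ge1$ be integers and $\rho=27mL/M$. For every factory $\mathcal D$ there are factories $\mathcal D^0,\mathcal D^1$ with the following properties.*

1. *$\mathcal D^0$ can be coupled with $\mathcal D$, and $\mathcal D^1$ with $\mathcal D_M$, so that the coupled tasks have expected total variation distance at most $\rho$.*
2. *$\mathrm{TV}(\mathcal D^0[1,m],\mathcal D^1[1,m])\le me^{-L}$. If $L\ge m$, the two distributions are equal.*

**Lemma 2 (A common good bias).** *Let $\eta$ be admissible for $M$. Let $\mathcal D,\mathcal D',\mathcal F$ be factories, and let $a,a',t\ge0$ sum to $1$. Then some $B\in\mathscr C$ has regret at most $3\eta$ under both*
$$\mathcal G=a\mathcal D+a'\mathcal D'_M+t\mathcal F\qquad\text{and}\qquad\mathcal G'=a\mathcal D_M+a'\mathcal D'+t\mathcal F.$$

The exact equality in Lemma 1 also has a consequence outside learning theory.

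**Corollary 1 (Distance from uniform).** *Consider lists of $n\ge2500v$ items from $[v]$. Every bounded-error quantum algorithm that decides whether the empirical distribution of the list is within total variation $1/4$ of uniform, or at least $3/4$ away, makes $\Omega(\sqrt v)$ queries.*

### 4.2 Training errors vs. arbitrary rules

Let $\mathscr C$ be finite with $|\mathscr C|\ge2$, and put
$$\Gamma=\left\lceil\log_2\frac{\log(2|\mathscr C|)}{\eta^2}\right\rceil.$$
Our rule looks for a distribution $Q$ on $\mathscr C$ that is good for every factory that explains the observed training errors. It outputs a bias drawn from
$$\boxed{\ \arg\min_Q\ \sup_{\mathcal D}\Big[\mathbb E_{B\sim Q}\,\mathrm{reg}_{\mathcal D}(B)-2\Gamma\max_{B\in\mathscr C}|\epsilon_{\mathcal D_M}(B)-\epsilon_S(B)|\Big]\ }\tag{3}$$

**Theorem 1 (Training errors suffice).** *Let $\eta$ be admissible for $M$, and let $K\ge\log(2|\mathscr C|)/\eta^2$. Under every factory, the rule (3) has expected regret at most $15\,\Gamma\eta$.*

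The proof shows that the optimal transfer risk is almost affine on factories with equal expected training errors. Passing from "almost affine" to "close to an affine function" costs the factor $\Gamma$. Its dependence on $|\mathscr C|$ cannot be improved, even in binary classification.

**Theorem 2 (The double logarithm is necessary).** *The following statements hold for the 0-1 loss.*

- *For all integers $L\ge2$ and $M\ge1$ there is a family with $\log_2\log_2|\mathscr C|\le L+1$ and $\mathrm{opt}(2^LL^2,1)\le3/L$, on which every training-error rule with $M$ examples per task has worst-case expected regret at least $1/4$, for every $K$.*
- *There is a countable family with $\mathrm{opt}(k,1)\le1/(k+1)$ for all $k$, on which every training-error rule has worst-case expected regret at least $1/2$, for all $K$ and $M$.*

In the first statement, $\eta=4/L$ is admissible when $L\ge4$ and $M\ge54L$. The regret of every training-error rule is then $\Omega(\eta\log\log|\mathscr C|)$.

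### 4.3 When C-ERM itself succeeds

C-ERM can be misled by a bias that overfits and is never worth choosing. The following condition excludes such biases.

**Definition 4 (Margin).** *A family has margin $\gamma\in(0,1]$ if for every $B\in\mathscr C$ there is a factory $\mathcal F$ with $\epsilon_{\mathcal F}(B')\ge\epsilon_{\mathcal F}(B)+\gamma$ for all $B'\ne B$.*

**Theorem 3 (C-ERM bound).** *Let $\mathscr C$ be a finite or infinite family with margin $\gamma$, and let $\eta$ be admissible for $M$. For every factory and all source data with $M$ examples per task, every minimizer $\hat B$ of $\epsilon_S$ satisfies*
$$\mathrm{reg}_{\mathcal D}(\hat B)\le\frac{11\eta+4\zeta(S)}{\gamma}.$$

**Corollary 2 (Characterization for finite families).** *A finite family $\mathscr C$ has a simplifier if and only if C-ERM over some fixed subfamily is a simplifier for $\mathscr C$.*

By Theorem 2, finiteness cannot be dropped.

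## 5 Deep transfer learning

### 5.1 A bound without the capacity of the head

Let $\mathcal H_u$ be a class of heads on a feature space $U$, with any loss in $[0,1]$. A class $\mathcal H_t$ of representations $h:\mathcal X\to U$ induces the biases $B_h=\mathcal H_u\circ h$. This family may be infinite and need not have a margin.

We measure the head by the difficulty of choosing between two representations. The *universal pair* consists of the two coordinate projections on $\mathcal X=U\times U$. Every pair $h,h'$ reduces to it through the map $x\mapsto(h(x),h'(x))$. We denote its minimax regret by $\mathrm{opt}_u(k,m)$.

**Theorem 4 (Deep learning bound).** *Let $\eta$ be admissible for $M$ with respect to the universal pair. For every $\mathcal H_t$ and every factory, every output $\hat B$ of C-ERM satisfies*
$$\mathrm{reg}_{\mathcal D}(\hat B)\le12\eta+6\zeta(S).$$
*If $\mathcal H_t$ is a feedforward sign architecture with edge set $I$, then*
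$$\mathbb E\,\mathrm{reg}_{\mathcal D}(\hat B)\le12\eta+12\sqrt{\frac{|I|\log(eKM)}{K}}.$$

The corresponding bound of Galanti et al. (2016) has a term that counts the weights of the head. Here that term is replaced by the performance of the best possible rule.

### 5.2 Tradeoffs

**Tradeoff between $k$ and $M$.** Against a rule with polynomially many tasks, it suffices to have $O(m\log m/\epsilon)$ examples per task. The overhead grows with $\log k$ and stops growing at $\log k\approx m$. The next theorem shows that this behavior occurs.

**Theorem 5 (The number of examples is necessary).** *For all integers $n\ge1$ and $m\ge4n$ there is a head whose universal pair has margin $1/3$ and satisfies the following.*

- *$\mathrm{opt}_u(k,m)\le27^n/\sqrt k$ for every $k$.*
- *For every $M\ge2nm$ and every $K$, every training-error rule has worst-case expected regret at least $nm/(192M)$.*

For $m\ge4$ and $k\ge\max\{m,e^{14}\}$, take $n=\lfloor\min\{m/4,(\log k)/14\}\rfloor$. Then $\mathrm{opt}_u(k,m)\le k^{-1/4}$, while training-error rules suffer $\Omega(m\Lambda/M)$. The second term in Definition 3 therefore has the right order.

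**The square under the 0-1 loss.** Theorem 5 uses a real-valued loss. At constant accuracy, the quadratic gap already appears in classification.

**Lemma 3 (Lookup heads).** *Let the heads be all Boolean functions on $v$ feature values. Then $\inf_k\mathrm{opt}_u(k,m)=O(\sqrt v/m)$. For $2\le M\le v/4$, there is a factory on which the expected regret of C-ERM tends to $1/4$ as $K\to\infty$.*

## 6 Related Work

The two-level sampling model is due to Baxter (2000), and C-ERM is the joint ERM of Ando & Zhang (2005). Their guarantees, like those of Galanti et al. (2016), rest on capacity bounds. Aliakbarpour et al. (2024) show that very few examples per task can suffice in the realizable case. Their agnostic bound for C-ERM depends on the VC dimension of the head. Alon et al. (2024) determine the limiting behavior of ERM for finite families of VC classes under realizable factories, and leave the agnostic case open. We compare training errors directly with the best rule and assume neither realizability nor bounded capacity.

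The closest converse theorem is that of Shalev-Shwartz et al. (2010), who prove that every learnable single-task problem has a stable asymptotic ERM. They too run a given algorithm on an empirical distribution. Their hypothesis is learnability, which our biases need not have. In our setting, a birthday argument of that kind needs $M$ to grow linearly with $k$.

Moment matching is a standard source of lower bounds in distribution estimation (Valiant & Valiant, 2011; Wu & Yang, 2019). The quantity $\min\{m,\log k\}$ appears in the estimation of populations of coins (Tian et al., 2017; Vinayak et al., 2019). Lemma 3 uses polynomial approximation in the manner of Jiao et al. (2018). The loss in Theorem 5 is a proper scoring rule of the form described by Savage (1971).

Empirical factories correspond to the small-range distributions of Zhandry (2012). These fool $q$ quantum queries when $M\gg q^3$, a fact used by Chailloux (2019). Lemma 1 gives a quadratic relation at the price of a small perturbation. Its interpolation nodes are perfect squares, as in the dual polynomial of Špalek (2008), and the decay of such dual polynomials is central to Bun et al. (2020). We combine these ideas with a change of measure that cancels the normalization exactly. Bun et al. prove a $\tilde\Omega(\sqrt v)$ bound for estimating the distance from uniform, against the $O(\sqrt v)$ upper bound of Bravyi et al. (2011). Chen et al. (2025) obtain $\Omega(\sqrt{v/\log v})$ at constant accuracy under purified access. Corollary 1 has no logarithmic loss.

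The logarithmic cost of approximate affinity is classical in the theory begun by Hyers & Ulam (1952), with entropy as the standard obstruction (see Ribe, 1979). The first family in Theorem 2 is modeled on that obstruction. The second logarithm in Theorem 1 comes from Maurey's sampling argument (Pisier, 1981).

## 7 Conclusions

For finite families, average training errors can replace the source data of any transferring rule. The cost is a factor of $\min\{m,\log km\}/\epsilon$ in the examples per task and a factor of $\log(\log|\mathscr C|/\epsilon)$ in the regret. With a constant margin, or with a shared head whose universal pair is easy, C-ERM needs no modification.

Several points remain open. We have not shown that the $\log(1/\eta)$ part of $\Gamma$ is necessary. Our lower bound has $\log k$ where the upper bound has $\log km$, which matters when $k$ is subpolynomial in $m$. Finally, we make no claim that the rule (3) can be computed efficiently.

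## A Proofs for the claims in Section 4

***Lemma 1.*** If $\rho\ge1$, take $\mathcal D^0=\mathcal D^1=\mathcal D$. Otherwise $\kappa:=M/(8mL)>1$.

**The weights.** Let $w_j=\kappa j^2$ for $j\in[L]$. Every polynomial $p$ of degree less than $L$ satisfies $p(1)=\sum_j\lambda_jp(w_j)$, where $\lambda_j=\prod_{i\ne j}\frac{w_i-1}{w_i-w_j}$. We have
$$|\lambda_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}=2\prod_{i=1}^j\Big(1-\frac j{L+i}\Big)\le2e^{-j^2/(2L)}.\tag{4}$$
Put $c_j=\lambda_j/w_j^2$ for $j\in[L]$, and put $w_0=1$, $c_0=-1$. Taking $p(w)=w^{t-2}$ gives $\sum_{j=0}^Lc_jw_j^t=0$ for $2\le t\le L+1$.

Draw $J\in\{0,\dots,L\}$ with probabilities proportional to $|c_j|$. Since $|c_0|=1$, we have $\mathbb P[J=j]\le|c_j|$. Set $W=w_J$ and $\sigma=\mathbf 1[c_J<0]$. Then
$$\mathbb E[W^t\sigma]=\mathbb E[W^t(1-\sigma)]\qquad(2\le t\le L+1).\tag{5}$$

**The factories.** Take $M$ independent copies $(J_i,W_i,\sigma_i)$, which we call slots, and let $T=\sum_iW_i\ge M$. Reweight their joint law by the density $T^m/\mathbb E T^m$. We write $\tilde{\mathbb E}$ for expectation under the new law and keep $\mathbb E$ for the product law.

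Independently, draw $d\sim\mathcal D$ and $z_1,\dots,z_M\sim d$. Let $\mathcal D^0$ and $\mathcal D^1$ be the distributions, under the new law, of
$$d^0=\frac1T\sum_iW_i\big(\sigma_id+(1-\sigma_i)\delta_{z_i}\big),\qquad d^1=\frac1T\sum_iW_i\big(\sigma_i\delta_{z_i}+(1-\sigma_i)d\big).$$
These tasks belong to $\mathcal E$ almost surely.

**Property 1.** Let $Y=\sum_iW_i\mathbf 1[J_i\ne0]$. Slots with $J_i=0$ have $W_i=\sigma_i=1$, so $\mathrm{TV}(d^0,d)\le Y/T$. The measure $\frac1T\sum_{i:J_i=0}\delta_{z_i}$ has mass $1-Y/T$. It is dominated by both $d^1$ and $\frac1M\sum_i\delta_{z_i}$, so these two tasks are also within $Y/T$.

Let $T_i=T-W_i+1$. Under the product law it is independent of slot $i$, and $M\le T_i\le T\le T_i(1+W_i/M)$. Therefore, using (4),
$$\tilde{\mathbb E}\frac YT\le\frac1M\sum_i\frac{\mathbb E\big[W_i\mathbf 1[J_i\ne0]\,T^m\big]}{\mathbb ET^m}\le\sum_{j=1}^L|c_j|w_je^{mw_j/M}\le\sum_{j=1}^L\frac2{\kappa j^2}\,e^{-\frac{j^2}{2L}+\frac{j^2}{8L}}\le\frac{\pi^2}{3\kappa}\le\rho.$$

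**Property 2.** Condition on $d$. Generate each of the $m$ examples by choosing slot $i$ with probability $W_i/T$ and then sampling from the component in that slot. The assignment of examples to slots has the same law for both factories.

Fix an assignment that sends $t_i$ examples to slot $i$. Given the weights, its probability is $T^{-m}\prod_iW_i^{t_i}$. The factor $T^{-m}$ cancels the reweighting. Under $\mathcal D^b$, the joint measure of this assignment and the examples, grouped by slot, is therefore $(\mathbb ET^m)^{-1}\bigotimes_i\nu^b_{t_i}$, where
$$\nu_t^1=\mathbb E[W^t\sigma]\,\Delta_t+\mathbb E[W^t(1-\sigma)]\,d^{\otimes t},\qquad
\nu_t^0=\mathbb E[W^t(1-\sigma)]\,\Delta_t+\mathbb E[W^t\sigma]\,d^{\otimes t}.$$
Here $\Delta_t$ is the law of $t$ copies of a single $z\sim d$.

For $t\le1$ we have $\Delta_t=d^{\otimes t}$, so $\nu^0_t=\nu^1_t$. For $2\le t\le L+1$ the same equality follows from (5). The two distributions can thus differ only on assignments in which some slot receives more than $L+1$ examples.

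If $L\ge m$ there are no such assignments. Otherwise, in such an assignment some example shares its slot with at least $L$ others. Every slot has probability at most $w_L/M=L/(8m)$. The probability of this event is therefore at most
$$m\binom mL\Big(\frac L{8m}\Big)^L\le m(e/8)^L\le me^{-L}.\qquad\square$$

***Lemma 2.*** Let $k,m$ witness admissibility. Apply Lemma 1 with $L=\Lambda$ to $\mathcal D$ and $\mathcal D'$, and put
$$\tilde{\mathcal G}=a\mathcal D^0+a'\mathcal D'^1+t\mathcal F,\qquad\tilde{\mathcal G}'=a\mathcal D^1+a'\mathcal D'^0+t\mathcal F.$$
By the choice of $\Lambda$, we have $\mathrm{TV}(\tilde{\mathcal G}[k,m],\tilde{\mathcal G}'[k,m])\le1/4$. By (1), regrets under $\mathcal G$ and $\tilde{\mathcal G}$ differ by at most $2\rho=54m\Lambda/M$. The same holds for $\mathcal G'$ and $\tilde{\mathcal G}'$.

Take a rule with worst-case expected regret at most $\mathrm{opt}(k,m)+\eta/10$. On data from $\tilde{\mathcal G}$, its output has expected $\mathcal G$-regret at most $1.1\eta$. By Markov's inequality, this regret exceeds $3\eta$ with probability at most $11/30$. The same is true of the $\mathcal G'$-regret on data from $\tilde{\mathcal G}'$.

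On data from $\tilde{\mathcal G}$, both regrets are therefore at most $3\eta$ with probability at least $1-\frac{22}{30}-\frac14>0$. $\square$

***Corollary 1.*** Assume $v\ge100$, and let the algorithm make $q\ge1$ queries. Its acceptance probability is a polynomial of degree at most $2q$ in the indicators $\mathbf 1[x_i=j]$ of the list (Beals et al., 2001). If the entries are i.i.d. from $d$, the acceptance probability is a polynomial of degree at most $2q$ in $d$, and hence a linear function of $d^{\otimes2q}$.

Apply Lemma 1 to the factory concentrated on the uniform distribution, with $m=L=2q$ and $M=\lfloor v/100\rfloor$. Draw a task from $\mathcal D^b$ and fill the list with i.i.d. entries from it. By property 2, the acceptance probability does not depend on $b$.

Suppose that $\rho=108q^2/M\le0.01$, and let $X$ be the distance of the list from uniform.

- For $b=0$, we have $\mathbb EX\le\rho+\frac12\sqrt{v/n}\le0.02$.
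- For $b=1$, the expected fraction of entries outside $\{z_1,\dots,z_M\}$ is at most $\rho$. Hence $\mathbb E(1-X)\le\rho+M/v\le0.02$.

By Markov's inequality, each list satisfies its side of the promise with probability at least $0.92$. In each case the algorithm gives the corresponding answer with probability at least $0.92\cdot\frac23>\frac12$. This contradicts the equality of the acceptance probabilities. Thus $q^2>M/10800$. $\square$

***Theorem 1.*** For a factory $\mathcal D$, let $r=(\epsilon_{\mathcal D}(B))_B$ and $\hat r=(\epsilon_{\mathcal D_M}(B))_B$. Both vectors are affine in $\mathcal D$. Define $V(x)=\min_Bx_B$ on $\mathbb R^{\mathscr C}$. This function is positively homogeneous, superadditive, and 1-Lipschitz in the maximum norm.

**Two factories.** Let $r',\hat r'$ correspond to a second factory $\mathcal D'$. Lemma 2, first with $a=1$ and then with $a=a'=1/2$, gives
$$V(r+\hat r)\le V(r)+V(\hat r)+6\eta,$$
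$$V(r+r'+\hat r+\hat r')\le V(r+\hat r')+V(r'+\hat r)+12\eta.$$
The first inequality also holds for $r',\hat r'$. With $\beta=\|\hat r-\hat r'\|_\infty$, we obtain
$$\begin{aligned}V(r+r')+V(\hat r)+V(\hat r')&\le V(r+r'+\hat r+\hat r')\\&\le V(r+\hat r)+V(r'+\hat r')+2\beta+12\eta\\&\le V(r)+V(r')+V(\hat r)+V(\hat r')+2\beta+24\eta.\end{aligned}$$
That is,
$$V\Big(\frac{r+r'}2\Big)\le\frac{V(r)+V(r')}2+\|\hat r-\hat r'\|_\infty+12\eta.\tag{6}$$

**Many factories.** Fix $y\in\mathbb R^{\mathscr C}$ and a finitely supported distribution $\pi$ over factories. Put $\theta=\mathbb E_\pi\|\hat r-y\|_\infty$. Let $r_j,\hat r_j$ be the vectors of the uniform mixture of $2^j$ independent draws from $\pi$. By convexity, $\mathbb E\|\hat r_j-y\|_\infty\le\theta$.

Applying (6) to the two halves of a mixture of $2^{j+1}$ draws gives
$$\mathbb EV(r_{j+1})\le\mathbb EV(r_j)+2\theta+12\eta.$$
By (2) and the choice of $\Gamma$, we have $\mathbb E\|r_\Gamma-\mathbb E_\pi r\|_\infty\le\eta$. Therefore
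$$V(\mathbb E_\pi r)-\mathbb E_\pi V(r)-2\Gamma\theta\le(12\Gamma+1)\eta.\tag{7}$$

**The rule.** The left side of (7) equals
$$\min_Q\ \mathbb E_{\mathcal D\sim\pi}\big[\mathbb E_{B\sim Q}\,\mathrm{reg}_{\mathcal D}(B)-2\Gamma\|\hat r-y\|_\infty\big].$$
The expectation is affine in $\pi$, and it is affine and continuous in $Q$, which ranges over a compact simplex. By the minimax theorem, the optimal value in (3) is at most $(12\Gamma+1)\eta$ for every observed vector $y$.

Substitute the true factory into the supremum in (3). Given $S$, the expected regret is at most $(12\Gamma+1)\eta+2\Gamma\zeta(S)$. Finally, $\mathbb E\zeta\le\eta$ and $\Gamma\ge1$. $\square$

***Theorem 2.*** **Part 1.** Let $n=2^L$, and let $\mathcal X$ consist of disjoint blocks $X_1,\dots,X_n$ with $2LM$ points each. For every $t\in\{0,\dots,L\}^n$ with $\sum_i2^{t_i}\le2n$, let $B_t$ contain the classifiers with at most $(L+t_i)M$ positive points in $X_i$, for every $i$. There are $\binom{2n}n$ vectors of $n$ positive integers with sum at most $2n$. Hence $|\mathscr C|\le4^n$.

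For a task $d$, the risk $\epsilon_d(B_t)$ is the probability of the label $1$ minus the sum, over all blocks $i$, of the $(L+t_i)M$ largest numbers among $(d(x,1)-d(x,0))_+$, $x\in X_i$. Beyond the first $LM$, each of these numbers is at most $d(X_i)/(LM)$. With $p_i=\mathbb E_{d\sim\mathcal D}\,d(X_i)$, it follows that
$$\epsilon_{\mathcal D}(B_t)-\epsilon_{\mathcal D}(B_{t'})\le\frac1L\sum_ip_i(t'_i-t_i)_+.$$

Let $\hat p$ be the empirical block frequencies from $k=nL^2$ tasks with one example each. Then $\mathbb E\|p-\hat p\|_1\le\sqrt{n/k}=1/L$. Choose $t_i=\lfloor\log_2(1+n\hat p_i)\rfloor$. This vector is feasible, and $2^{t_i+1}\ge n\hat p_i$. Since $j_+\le2^{j-1}$ for every integer $j$, every feasible $t'$ satisfies
$$\sum_i\hat p_i(t_i'-t_i)_+\le\sum_i\hat p_i2^{t_i'-t_i-1}\le\frac1n\sum_i2^{t'_i}\le2.$$
The regret is at most $2/L+\|p-\hat p\|_1$, which has expectation at most $3/L$.

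Now let $d_i$ be uniform on $X_i$ with all labels equal to $1$. Every bias fits every sample of size $M$ from $d_i$. A training-error rule therefore outputs the same random $t$ for all $i$. By Jensen's inequality, $\frac1n\sum_it_i\le1$, so $\mathbb Et_i\le1$ for some $i$.

On $d_i$ the risk of $B_t$ is $(L-t_i)/(2L)$. The feasible vector with $L$ in coordinate $i$ and zeros elsewhere has risk zero. The expected regret is thus at least $(L-1)/(2L)\ge1/4$.

**Part 2.** Take disjoint blocks $X_1,X_2,\dots$ with $|X_i|=2i$. Let $B_n$ contain the classifiers with at most $i$ positive points in $X_i$ for every $i>n$. The regret of $B_n$ is at most the mean probability of the blocks beyond $n$. Output the largest block index among the $k$ observed examples. By exchangeability, the expected regret is at most $1/(k+1)$.

For $i\ge M$, the task that is uniform on $X_i$ with label $1$ gives all biases zero training error. A training-error rule then outputs a random $n$ whose law does not depend on $i$. Its expected regret is $\frac12\mathbb P[n<i]$, which tends to $1/2$ as $i\to\infty$. $\square$

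***Theorem 3.*** Put $\alpha=2\zeta(S)$, so that $\mathrm{reg}_{\mathcal D_M}(\hat B)\le\alpha$. Let $t=(4\eta+\alpha)/\gamma$. If $t\ge1$, the claim is trivial. Otherwise let $\mathcal F$ witness the margin of $\hat B$, and put
$$\mathcal G=(1-t)\mathcal D+t\mathcal F,\qquad\mathcal G'=(1-t)\mathcal D_M+t\mathcal F.$$
Every $B\ne\hat B$ has $\mathcal G'$-regret at least $t\gamma-\alpha=4\eta$. The bias supplied by Lemma 2 must therefore be $\hat B$. It follows that $(1-t)\,\mathrm{reg}_{\mathcal D}(\hat B)\le3\eta+t$. Since regret is at most $1$,
$$\mathrm{reg}_{\mathcal D}(\hat B)\le3\eta+2t\le(11\eta+2\alpha)/\gamma.\qquad\square$$

***Corollary 2.*** Only the forward direction needs proof. Let $\mathscr C_0$ be an inclusion-minimal subfamily with the same optimal risk as $\mathscr C$ under every factory. If it has one member, we are done. Otherwise, by minimality, each member is the unique optimum in $\mathscr C_0$ for some factory. Hence $\mathscr C_0$ has a positive margin.

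Fix $B\in\mathscr C$. For every factory, some member of $\mathscr C_0$ is at least as good as $B$. By the minimax theorem, one distribution on $\mathscr C_0$ is at least as good as $B$ for all factories. Replacing each output by a draw from this distribution turns a simplifier for $\mathscr C$ into one for $\mathscr C_0$.

Every $\eta\in(0,1]$ is therefore admissible for $\mathscr C_0$ once $M$ is large. Theorem 3 and Equation 2 complete the proof. $\square$

## B Proofs for the claims in Section 5

***Theorem 4.*** Let $h$ be the selected representation, let $h'$ be any other, and put $\alpha=2\zeta(S)$. Push the factory forward by $(x,y)\mapsto((h(x),h'(x)),y)$. This preserves the risks and training errors of the two biases. We may thus work with the universal pair $B_1,B_2$, where $\epsilon_{\mathcal D_M}(B_1)\le\epsilon_{\mathcal D_M}(B_2)+\alpha$.

Suppose that $g=\epsilon_{\mathcal D}(B_1)-\epsilon_{\mathcal D}(B_2)>12\eta+3\alpha$. Let $\mathcal F$ be $\mathcal D$ with its two feature coordinates exchanged, so that $B_1$ wins under $\mathcal F$ by $g$. Set $t=(4\eta+\alpha)/g<1/3$.

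Under $(1-t)\mathcal D_M+t\mathcal F$, the regret of $B_2$ is at least $tg-\alpha=4\eta$. Under $(1-t)\mathcal D+t\mathcal F$, the regret of $B_1$ is $(1-2t)g>4\eta$. This contradicts Lemma 2 and proves the first bound.

The $K$ training errors of $B_h$ are determined by the values of $h$ on $KM$ points. A sign architecture has at most $(eKM)^{|I|}$ restrictions to these points (Galanti et al., 2016). Symmetrization and Massart's finite class lemma, applied to the training errors minus $1/2$, give
$$\mathbb E\zeta\le\sqrt{\frac{2\log\big(2(eKM)^{|I|}\big)}K}\le2\sqrt{\frac{|I|\log(eKM)}K}.\qquad\square$$

***Theorem 5.*** **A convex polynomial.** Put $b=m-2n\ge m/2$ and
$$R(w)={}_2F_1(1-n,\,n+b+1;\,2;\,w)=\sum_{i=0}^{n-1}R_iw^i,\qquad\text{so that}\quad|R_i|\le\binom{n-1}i\frac{m^i}{(i+1)!}.$$
We use a classical identity for Jacobi polynomials (Szegő, 1975, Section 4.5). For the weight $(1-w)^b$ on $[0,1]$, the reproducing kernel at $0$ of the polynomials of degree less than $n$ is $n(n+b)R$. In particular, $n(n+b)\int_0^1R^2(1-w)^b\,dw=R(0)=1$.

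Define $\varphi$ by
$$\varphi''(w)=n(n+b)R(w)^2(1-w)^b,\qquad\varphi(0)=\varphi'(0)=0.$$
On $[0,1]$ it is convex, and $0\le\varphi'\le1$.

For $0\le w\le1/(2nm)$ we have $R(w)\ge1-\sum_{i\ge1}\frac{2^{-i}}{i!(i+1)!}>0.72$ and $(1-w)^b\ge1/2$. Hence $\varphi''(w)\ge nm/8$ on this interval. For $M\ge2nm$ it follows that
$$\tau:=\tfrac12M\varphi(1/M)\in\Big[\frac{nm}{32M},\ \frac12\Big].\tag{8}$$

**The head.** Let $U=[0,1]\cup[2,3]$. Labels play no role. A head is a finitely supported nonnegative vector $a=(a_x)_{x\in[2,3]}$ with sum at most $1$, extended by zero to $U$. Its loss is
$$\ell(a,u)=\frac13\Big(1+\min\{u,1\}-\varphi'(a_u)+\sum_x\big(a_x\varphi'(a_x)-\varphi(a_x)\big)\Big)\in[0,1].$$
Let $p$ be a distribution on $U$ with atoms $p_x$. By convexity, $\varphi(a_x)+\varphi'(a_x)(p_x-a_x)\le\varphi(p_x)$, with equality at $a_x=p_x$. The infimum risk is therefore
$$\frac13\Big(1+\mathbb E_p\min\{u,1\}-\sum_{x\in[2,3]}\varphi(p_x)\Big).\tag{9}$$
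The point masses at $(0,1)$ and $(1,0)$ show that the universal pair has margin $1/3$.

**A good rule.** Write $R^2=\sum_{j=0}^{2n-2}e_jw^j$. The bound on $R_i$ and Vandermonde's identity give $|e_j|\le\binom{2n-2}j(2m)^j/j!$. Let $t_j=b+j+2\le m$ and
$$g_j(w)=\frac1{t_j}\,\mathbb E\big(\mathrm{Bin}(t_j,w)-j-1\big)_+.$$
Then $g_j(0)=g_j'(0)=0$ and $g_j''(w)=\frac{(b+j+1)!}{j!\,b!}w^j(1-w)^b$. Thus $\varphi=\sum_j\mu_jg_j$, where
$$|\mu_j|=n(n+b)|e_j|\frac{j!\,b!}{(b+j+1)!}\le2n\binom{2n-2}j4^j,\qquad\sum_j|\mu_j|\le2n\,25^{n-1}\le27^n.$$

Let $Y_{x,j}$ count the occurrences of $x$ among the first $t_j$ examples from $p$. The statistic
$$\sum_j\frac{\mu_j}{t_j}\sum_{x\in[2,3]}(Y_{x,j}-j-1)_+$$
has absolute value at most $27^n$. Its mean is $\sum_{x\in[2,3]}\varphi(p_x)$, because almost surely only atoms are repeated.

By (9), each source task gives an unbiased estimate of $\epsilon_{\mathcal D}(B_1)-\epsilon_{\mathcal D}(B_2)$ with absolute value at most $(1+2\cdot27^n)/3\le27^n$. Choose a bias according to the sign of the average of these estimates. The regret is at most the absolute estimation error, whose expectation is at most $27^n/\sqrt k$.

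**Training errors.** Consider two tasks whose second coordinate equals $1-\tau$. In the first task, the first coordinate is uniform on $[2,3]$. In the second, it equals $1-2\tau$.

By (8) and (9), both tasks almost surely give the training errors $\big(\frac{2-2\tau}3,\frac{2-\tau}3\big)$. These are also the true risks in the second task. In the first task the true risks are $\big(\frac23,\frac{2-\tau}3\big)$. The two tasks thus favor different biases, each by $\tau/3$. On one of them, any training-error rule has expected regret at least $\tau/6\ge nm/(192M)$. $\square$

***Lemma 3.*** For a distribution $p$ of features and labels, the infimum risk is $\sum_u\min\{p(u,0),p(u,1)\}$.

The Jackson kernel is an even probability density on $[-\pi,\pi]$. It can be chosen to be a trigonometric polynomial of degree at most $m/2$ with second moment $O(m^{-2})$. For $x=\sin^2(\theta/2)$, put $x'=\sin^2((\theta+\xi)/2)$, where $\xi$ has this density. Then $|x'-x|\le\sqrt x\,|\xi|+\xi^2/4$.

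Perturb $y$ independently in the same way. The function $\mathbb E\min\{x',y'\}$ is an even trigonometric polynomial of degree at most $m/2$ in each angle. It is therefore a polynomial of total degree at most $m$ in $(x,y)$. Summing over $u$ and applying the Cauchy–Schwarz inequality, we approximate the risk within $O(\sqrt v/m+v/m^2)$ by a polynomial of degree at most $m$ in $p$.

This polynomial has a bounded unbiased estimator from $m$ examples. Averaging over tasks and letting $k\to\infty$ gives the first claim, which is trivial when $\sqrt v>m$.

For the second claim, let the label be a fair bit. Let the first feature be uniform on the $v$ values and independent of the label. Let the second feature be the label flipped with probability $1/4$. The two risks are $1/2$ and $1/4$.

With the first feature, the minimum number of training mistakes is at most the number of pairs of examples with equal features and different labels. The expected training error is thus at most $(M-1)/(4v)<1/16$.

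With the second feature, the expected training error on two examples is $3/32$. It is at least as large on $M\ge2$ examples, since the minimum of an average over pairs is at least the average of the minima. As $K\to\infty$, C-ERM therefore selects the first feature with probability tending to one. $\square$
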